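\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{conjecture}{Conjecture}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Convex $k$-gons containing $n$ unit disks]{A sharp area bound for convex $k$-gons containing $n$ unit disks, for every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Erdenebaatar and Ninjbat gave a lower bound for the area of a convex $k$-gon containing $n$ non-overlapping unit disks. For large $n$ it can be attained only if $6$ divides $k$. We prove a stronger bound which, for every $k\geq3$, is attained for infinitely many $n$. For quadrilaterals and pentagons it determines the term of order $\sqrt n$ in the minimal area. For example, a rhombus with a $60^\circ$ angle is a smallest convex quadrilateral containing $m^2$ disks whenever $m\geq25$. For every $k\geq 6$ we find all smallest $k$-gons when $n\geq30$ is not one of Wegner's exceptional numbers. The main tool is a refinement of Oler's inequality which involves the angles of the container.
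\end{abstract}
\maketitle

\section{Introduction}

In a finite packing problem one usually either minimises the convex hull of the disks or fixes the shape of the container; see \cite{boroczky}. Erdenebaatar and Ninjbat \cite{EN} studied an intermediate question, in which only the number of sides is fixed.

\begin{problem}\label{pr}
Given $k\geq3$ and $n$, determine the least area $A_k(n)$ of a convex $k$-gon into which $n$ unit disks can be packed.
\end{problem}

They derived their main result from Wegner's inequality \cite{wegner}.

\begin{theorem}[\cite{EN}]\label{old}
For all $k\geq 3$ and $n\geq1$,
\[A_k(n)\geq\sqrt{12}\,(n-1)+(2-\sqrt3)\left\lceil\sqrt{12n-3}-3\right\rceil+k\tan\frac\pi k .\]
\end{theorem}

We improve the last two terms. Put $q_k=\max\{12-k,6\}$, and let $p_k(n)$ be the non-negative root of $x^2/q_k+x=2(n-1)$. Thus
\[p_4(n)=4\sqrt n-4,\qquad p_5(n)=\sqrt{14n-\tfrac74}-\tfrac72,\qquad p_k(n)=\sqrt{12n-3}-3\quad(k\geq6).\]
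Put also
\[\tau_k=\frac{12-k}{\sqrt3}\quad(k\leq6),\qquad \tau_k=\sum_{i=1}^6k_i\tan\frac{\pi}{6k_i}\quad(k\geq6),\]
where $k_1,\dots,k_6$ are integers with sum $k$ which differ by at most one. In Theorem \ref{main} we prove that
\[A_k(n)\geq\sqrt{12}\,(n-1)+(2-\sqrt3)\lceil p_k(n)\rceil+\tau_k\]
for $n\geq30$ if $k\neq4,5$, and for all sufficiently large $n$ if $k=4,5$. We also describe all cases of equality. For $k=4,5$, Theorem \ref{explicit} gives the bound without the ceiling for all $n\geq600$.

If $6\mid k$ the new bound coincides with Theorem \ref{old}. For every other $k$ it is strictly larger. It solves Problem \ref{pr} in the following cases, among others (Theorem \ref{tight}):
\begin{itemize}
\item $k=4$ and $n=m^2$ with $m\geq25$;
\item $k=5$ and $n=1+7m(m+1)/2$ with $m\geq13$;
\item every $k\geq6$ and every non-exceptional $n\geq30$.
\end{itemize}
Moreover, as $n\to\infty$ through all integers,
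\begin{equation}\label{asym}
\begin{split}
A_4(n)&=\sqrt{12}\,n+(2-\sqrt3)\sqrt{16n}+O(n^{1/4}),\\
A_5(n)&=\sqrt{12}\,n+(2-\sqrt3)\sqrt{14n}+O(n^{1/8}).
\end{split}
\end{equation}

Theorem \ref{old} has $12$ in place of $16$ and $14$. One does better by combining the inequalities of Groemer \cite{groemer} and Oler \cite{oler} with the isoperimetric inequality for $k$-gons. This gives $2\sqrt3\,k\tan\frac\pi k$, which is the right value $18$ for triangles, but only about $13.86$ and $12.58$ for $k=4,5$. The isoperimetric inequality favours the square and the regular pentagon, whose angles do not fit the hexagonal packing. Our main task is to show that this misfit costs more than it saves.

Four intermediate results are needed. Proposition \ref{weights} distributes the deficit in Oler's inequality over a triangulation, and Proposition \ref{flow} bounds the deficit from below by the angles of the container. Proposition \ref{stable} is a stable form of Wegner's inequality. Proposition \ref{round} turns a packing of small deficit into a hexagonal one. Some open questions are collected in the last section.

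\section{Preliminaries}

We write $\|X\|$ for the area of $X$, $|e|$ for the length of a segment $e$, and $x_+=\max\{x,0\}$. We abbreviate
\[w=1-\tfrac{\sqrt3}2=0.13397\ldots,\qquad B_k(n,x)=\sqrt{12}\,(n-1)+2wx+\tau_k .\]
Clearly $p_6(n)\leq p_5(n)\leq p_4(n)\leq p_3(n)\leq2(n-1)$. The difference $p_5(n)-p_6(n)$ is increasing, and evaluating it at $30$ gives
\begin{equation}\label{gap}
p_5(n)>p_6(n)+1\qquad(n\geq30).
\end{equation}

Let $P$ be a convex $k$-gon containing $n$ non-overlapping unit disks. Moving sides inwards decreases the area, so \emph{we always assume that every side touches a disk}. Let $H$ be the convex hull of the centres. Let $Q\supseteq H$ be obtained by moving every side of $P$ inwards by $1$; some sides may shrink to points. Denote by $A$ and $L$ the area and perimeter of $Q$, and by $\theta_1,\dots,\theta_k$ the exterior angles of $P$. Put
\[T=\sum_i\tan\frac{\theta_i}2\geq k\tan\frac\pi k,\qquad D=A+\frac{\sqrt3}2L-\sqrt{12}\,(n-1).\]
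We call $D$ the \emph{deficit}. Oler's inequality \cite{oler,FG} states that $D\geq0$. The polygon $P$ is the Minkowski sum of $Q$ and a polygon of area $T$ circumscribed about the unit disk. Hence
\begin{equation}\label{area}
\|P\|=A+L+T=\sqrt{12}\,(n-1)+wL+D+T .
\end{equation}
If the centres are collinear then $L/2\geq2(n-1)\geq p_k(n)$, and $2(n-1)\geq\lceil p_k(n)\rceil+9$ for $n\geq30$. Since $\tau_k-T<3\sqrt3-\pi<18w$, all our lower bounds then follow from \eqref{area}, strictly so for $n\geq30$. \emph{From now on the centres are not collinear.}

Let $r$ be the inradius of $Q$. For $0\leq t<r$ let $Q_t$ be obtained by moving the sides of $Q$ inwards by $t$. Let $k(t)$ be its number of sides, $L(t)$ its perimeter, and $T(t)$ the sum of $\tan\frac\theta2$ over its exterior angles $\theta$. Write $L(r)$ for the limit of $L(t)$. Exterior angles merge when a side disappears, so $T(t)\geq T$. Since $L'(t)=-2T(t)$,
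\begin{equation}\label{inner}
A=\int_0^rL(t)\,dt,\qquad L(t_1)^2=L(r)^2+4\int_{t_1}^rT(t)L(t)\,dt\quad(0\leq t_1\leq r).
\end{equation}
In particular $L^2\geq4TA$, which is Lhuilier's inequality. For every $j\geq3$ the definitions of $p_j(n)$ and $D$ give
\begin{equation}\label{quad}
\bigl(L-2p_j(n)\bigr)\bigl(L+2p_j(n)+2q_j\bigr)=L^2-\frac{4q_j}{\sqrt3}(A-D).
\end{equation}
Therefore
\begin{equation}\label{iso}
T\geq\tau_j\quad\Longrightarrow\quad L\geq2p_j(n)\qquad(3\leq j\leq6).
\end{equation}

Let $\Lambda$ be a triangular lattice with minimal distance $2$. A \emph{Groemer polygon} is a convex polygon or segment $G$ with vertices in $\Lambda$ and sides parallel to shortest vectors of $\Lambda$. The unit disks centred at $G\cap\Lambda$ form a \emph{Groemer packing}. We say that $G$ has \emph{type} $(n,p)$ if it contains $n$ lattice points and has perimeter $2p$; note that $p$ is an integer. A number $n$ is \emph{exceptional} if no Groemer polygon has type $(n,\lceil p_6(n)\rceil)$. By \cite{BR} this happens exactly when $\lceil\sqrt{12n-3}\rceil^2+3-12n=(3i-1)9^l$ for some $i,l\geq1$, and the exceptional numbers make up less than $5\%$ of $\mathbb N$.

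Suppose $G$ has type $(n,p)$ and $\min\{k,6\}$ sides. Move its sides outwards by $1$. If $k>6$, also cut the corners by tangents to the corner disks, so that the six exterior angles are divided into $k_1,\dots,k_6$ equal parts, with $k_i$ as in the definition of $\tau_k$. We call the result a \emph{standard $k$-gon of type $(n,p)$}. For this polygon $Q=G$ and $T=\tau_k$, and $D=0$ by Pick's formula. So its area is $B_k(n,p)$. Applying \eqref{iso} to standard polygons, and noting that $p=2(n-1)$ for a segment, we obtain
\begin{equation}\label{groemer}
G\text{ has at most $j$ sides}\quad\Longrightarrow\quad p\geq p_j(n)\qquad(3\leq j\leq6).
\end{equation}

We shall use the following classical fact.

\begin{theorem}[Delaunay]\label{del}
The convex hull of a finite non-collinear planar set has a triangulation, with that set as vertex set, in which the two angles opposite any interior edge sum to at most $\pi$.
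\end{theorem}

Fix such a triangulation of $H$ on the $n$ centres. If $N$ of its edges lie on $\partial H$, it has $2n-2-N$ triangles and $3n-3-N$ edges. The sides of a triangle are denoted by $2\leq a\leq b\leq c$ and the opposite angles by $\alpha\leq\beta\leq\gamma$. The side $c$ is its \emph{base}. A triangle is \emph{small} if $c\leq2\sqrt2$, \emph{flat} if $\gamma>\frac{2\pi}3$ (which forces $c>2\sqrt3$), and \emph{wide} otherwise. By Theorem \ref{del}, distinct flat triangles have distinct bases.

The \emph{rounded angles} of a triangle $\Delta$ are $(0,0,\pi)$ if $\Delta$ is flat, and $(\frac\pi3,\frac\pi3,\frac\pi3)$ otherwise. Let $\eps(\Delta)\leq\frac\pi3$ be the largest absolute value of the three rounding errors. These errors sum to zero. So the positive ones sum to $\eps(\Delta)$ and the negative ones to $-\eps(\Delta)$.

For an edge $e$ on $\partial H$, let $\omega(e)$ be the angle between its outer normal and the nearest outer normal of a side of $P$. If $\omega(e)=0$ then $e\subset\partial Q$. Otherwise the normal of $e$ lies strictly between two consecutive normals of $P$. The two corresponding supporting lines of $H$ meet at a vertex of $Q$, which spans with $e$ an \emph{outer triangle} with base $e$. Both of its base angles are at least $\omega(e)$. The outer triangles extend the triangulation of $H$ to one of $Q$.

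For a triangle of any kind, with base angles $\alpha,\beta$ opposite the sides $a,b$, put
\[J(\Delta)=a\,|\sin3\beta|+b\,|\sin3\alpha| .\]

\section{The main results}

We begin with the four intermediate results. Define the \emph{weight} of a triangle by $W(\Delta)=\|\Delta\|$ if it is outer, by $W(\Delta)=\|\Delta\|-\sqrt3$ if it is small, and by
\[W(\Delta)=\|\Delta\|-\sqrt3-\tfrac{\sqrt3}2\bigl((a-2)\cos\alpha+(b-2)\cos\beta+(c-2)\cos\gamma\bigr)\]
if it is flat or wide. For an edge $e$ of the triangulation of $H$ with opposite angles $\phi,\phi'$, put
\[V(e)=\tfrac{\sqrt3}2(|e|-2)(\cos\phi+\cos\phi'),\]
where $\phi'=0$ if $e\subset\partial H$. By Theorem \ref{del}, $V(e)\geq0$.

\begin{proposition}\label{weights}
We have
\begin{equation}\label{sum}
D\geq\sum_\Delta W(\Delta)+\sum_{|e|>2\sqrt2}V(e),
\end{equation}
and every triangle satisfies $J\leq13.1\,W$. Moreover:
\begin{itemize}
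\item[(a)] an outer triangle with base $e$ has $W\geq\omega(e)$;
\item[(b)] a small triangle has $W\geq\eps/2$;
\item[(c)] a flat triangle has $W\geq0.49\,\eps$ and $W\geq(a+b-c)/2$;
\item[(d)] a wide triangle has $W>0.217$ and $W\geq\eps/\pi$, and also $W\geq ab/8$ if its circumradius is at least $2$.
\end{itemize}
\end{proposition}

\begin{proof}
The perimeter of $H$ is at most $L$, and $H$ consists of $2n-2-N$ triangles. Hence
\[D\geq\|Q\setminus H\|+\sum_{\Delta\subset H}(\|\Delta\|-\sqrt3)+\frac{\sqrt3}2\sum_{e\subset\partial H}(|e|-2).\]
Substitute the weights and collect the remaining terms by edges. An edge longer than $2\sqrt2$ belongs to no small triangle, so it receives $V(e)$. Any other edge is opposite only non-obtuse angles, so it receives a non-negative amount. This proves \eqref{sum}.

An outer triangle with base $e$ has $\|\Delta\|\geq\frac14|e|^2\tan\omega(e)\geq\omega(e)$. Also $J\leq3(a\sin\beta+b\sin\alpha)=12\|\Delta\|/|e|\leq6W$.

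A small triangle has $\frac\pi3\leq\gamma\leq\frac\pi2$ and $W\geq b\sin\gamma-\sqrt3$. If $\beta\leq\frac\pi3$, then $\eps=\gamma-\frac\pi3$ and $J\leq3b\eps$, while concavity of the sine gives $W\geq b(\sin\gamma-\frac{\sqrt3}2)\geq b\eps/4$. If $\beta>\frac\pi3$, then $\eps=\frac\pi3-\alpha$ and $\beta-\frac\pi3\leq\eps/2$, so $J\leq\frac92b\eps$. In this case $a=b\sin\alpha/\sin\beta\leq\frac2{\sqrt3}b\sin\alpha$, and
\[W\geq\tfrac{\sqrt3}2(b-a)\geq b\bigl(\tfrac{\sqrt3}2-\sin\alpha\bigr)\geq b\eps/2 .\]
In both cases $J\leq12W$ and $W\geq\eps/2$.

Now let $\Delta$ be flat or wide, with semiperimeter $s$ and circumradius $1/u$. Then $u=2\sin\gamma/c<\sin\gamma/\sqrt2$ and $u\leq\sin\alpha$. We use the standard relations
\[\sum a\cos\alpha=2u\|\Delta\|,\qquad\sum\cos\alpha=1+\frac{u\|\Delta\|}s,\qquad su\leq\frac{3\sqrt3}2,\]
where the sums run over the three sides. They give
\[W=\|\Delta\|\Bigl(1-\sqrt3u+\frac{\sqrt3u}s\Bigr)\geq\|\Delta\|f(u),\qquad f(u)=\Bigl(1-\frac{2u}{\sqrt3}\Bigr)\Bigl(1-\frac u{\sqrt3}\Bigr).\]
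On $[0,1/\sqrt2]$ we have $f'<-0.78$. Also $f(1/2)>0.3$ and $f(1/\sqrt2)>0.1085$.

The triple angle formula gives $J=\frac{2\|\Delta\|}c\bigl(|3-a^2u^2|+|3-b^2u^2|\bigr)$. Since $a,b\geq2$ and $(a^2+b^2)u^2=4+4\cos\gamma\cos(\alpha-\beta)\leq6$, each absolute value is at most $3-4u^2$. Therefore
\[\frac JW\leq\frac{12}c\cdot\frac{1+2u/\sqrt3}{1-u/\sqrt3}\leq3\sqrt2\cdot\frac{1+\sqrt{2/3}}{1-1/\sqrt6}<13.1 .\]

If $\Delta$ is flat then $u\leq\sin\alpha<\frac12$, so $W\geq0.3\|\Delta\|$. Part (c) follows from $\|\Delta\|\geq2\sin\eps\geq\frac{3\sqrt3}\pi\eps$ and $\|\Delta\|=s(s-c)\tan\frac\gamma2\geq3\sqrt3(s-c)$.

If $\Delta$ is wide then $\sigma=\sin\gamma\in[\frac{\sqrt3}2,1]$ and $W\geq2\sigma f(\sigma/\sqrt2)$. This function decreases on that interval, so $W\geq2f(1/\sqrt2)>0.217$. Next, with $\psi=\min\{\alpha,\frac\pi4\}$ we have $W\geq\sqrt3f(\sin\psi)$ and $\eps/\pi\leq\frac23-\frac{2\psi}\pi$. The function $\sqrt3f(\sin\psi)-\frac23+\frac{2\psi}\pi$ decreases on $[0,\frac\pi4]$ and is positive at $\frac\pi4$, so $W\geq\eps/\pi$. Finally, $u\leq\frac12$ gives $W\geq0.3\cdot\frac{\sqrt3}4ab>ab/8$.
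\end{proof}

\noindent\emph{Remarks}: The approach to Oler's inequality through triangulations is due to Folkman and Graham \cite{FG}. Wang, Yue and Zeng \cite{WYZ}, in their proof of the Erd\H os--Oler conjecture, bound weighted angle errors of a Delaunay triangulation by the deficit, also using corrections which are paired across edges. Their estimate concerns triangles of circumradius less than the minimal distance, whereas we need all triangles.

\medskip
The next result is the key step for $k=4,5$.

\begin{proposition}\label{flow}
Let $\mu(t)$ be the sum of $|\sin3\theta|\tan\frac\theta2$ over the exterior angles $\theta$ of $Q_t$. Then
\begin{equation}\label{flow1}
\int_0^r\mu(t)\,dt\leq13.1\,D .
\end{equation}
If $k\leq6$, it follows that
\begin{equation}\label{flow2}
D\geq2w\int_0^r\bigl(\tau_{k(t)}-T(t)\bigr)_+\,dt .
\end{equation}
\end{proposition}

\begin{proof}
For two segments whose directions make an angle $\phi$, put $h=|\sin3\phi|$. This function of pairs of segments satisfies the triangle inequality, and $J(\Delta)$ is the sum of $|e|\,h(e,\text{base of }\Delta)$ over the sides $e$ of $\Delta$.

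Let $0<t<r$ and let $v$ be a vertex of $Q_t$ with exterior angle $\theta$. The disk of radius $t$ about $v$ lies in $Q$ and touches the two sides $S,S'$ of $Q$ which determine $v$. The radii to the two points of contact form a path from $S$ to $S'$. Every point of such a radius other than $v$ has the point of contact as its only nearest point on $\partial Q$, while $v$ has at least two nearest points. Hence distinct paths are disjoint.

The paths fall into finitely many families, according to the pair $S,S'$. Give each family the measure $\tan\frac\theta2\,dt$. Within a family the radii ending on $S$ are parallel, and their feet move with speed $\tan\frac\theta2$. The same holds for $S'$. So the measure of a set of these radii equals the width they sweep. By disjointness, the paths meeting a segment $e$, counted with multiplicity, have total measure at most $|e|$.

Almost every path avoids the vertices of the triangulation of $Q$ and meets its edges in finitely many points. Along such a path, list for each triangle visited the edge of entry, the base, and the edge of exit. The list starts with an edge in $S$ and ends with an edge in $S'$. So $|\sin3\theta|=h(S,S')$ is at most the sum of $h(e,\text{base of }\Delta)$ over all occasions on which the path enters or leaves a triangle $\Delta$ through a side $e$. Integration over all paths gives $\int_0^r\mu\,dt\leq\sum J(\Delta)$, and \eqref{flow1} follows from Proposition \ref{weights}.

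For \eqref{flow2} we claim that
\begin{equation}\label{angle}
(1+0.28|\sin3\theta|)\tan\frac\theta2\geq l(\theta):=\frac1{\sqrt3}\Bigl(\frac{6\theta}\pi-1\Bigr)\qquad(0<\theta<\pi).
\end{equation}
The linear function $l$ agrees with $\tan\frac\theta2$ at $\frac\pi3$ and $\frac{2\pi}3$. By convexity we need only consider $\theta\in[\frac\pi3,\frac{2\pi}3]$. Put $Z(\theta)=l(\theta)\cot\frac\theta2-1$. Since $Z+1\leq2l(\theta)/\theta<2l'$, we have $Z''=\bigl(\frac{Z+1}2-l'\bigr)\csc^2\frac\theta2<0$. So $Z$ lies below its tangents. It vanishes at both endpoints, and
\[Z'(\tfrac\pi3)<0.76,\qquad Z'(\tfrac{2\pi}3)>-0.52,\qquad Z(\tfrac\pi2)<0.155,\qquad|Z'(\tfrac\pi2)|<0.06 .\]
Hence $Z\leq\min\{0.76y,\,0.19\}$, where $y\in[0,\frac\pi6]$ is the distance from $\theta$ to the nearer endpoint. The function $0.28\sin3y=0.28|\sin3\theta|$ is concave and increasing in $y$, and exceeds $0.19$ at $y=\frac14$. So it is at least $Z$, which proves \eqref{angle}.

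Summing \eqref{angle} over the vertices of $Q_t$ gives $0.28\,\mu(t)\geq\tau_{k(t)}-T(t)$. Since $2w\cdot0.28\cdot13.1<1$, \eqref{flow2} follows from \eqref{flow1}.
\end{proof}

\noindent\emph{Remarks}: The proof regards the directions of the bases, modulo $\frac\pi3$, as a local orientation of the packing whose total variation is bounded by the deficit. Orientation fields of this kind are used for the sticky disk energy by De Luca, Novaga and Ponsiglione \cite{DNP}.

\begin{proposition}\label{stable}
We have $\lceil p_6(n)\rceil\leq L/2+3D$.
\end{proposition}

\begin{proof}
In a plane straight-line graph $\Gamma$, call the angle between two consecutive edges at a vertex a \emph{sector}. Let $d(\Gamma)$ be the sum of $(1-3\phi/\pi)_+$ over all sectors $\phi$. Deleting edges does not increase the contribution of any vertex to this sum. Put $g(n)=3n-3-p_6(n)$.

\medskip\noindent\textbf{Claim:} If $\Gamma$ has $n\geq1$ vertices, it has at most $\lfloor g(n)\rfloor+d(\Gamma)$ edges.

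\medskip
We use induction, the cases $n\leq2$ being clear. The function $g$ is convex and increasing with $g(1)=0$, so $g(n_1)+g(n_2)\leq g(n_1+n_2-1)$. This settles disconnected graphs.

Suppose $v$ is a cut vertex. By planarity, for some component $K$ of $\Gamma-v$ the edges from $v$ to $K$ are consecutive around $v$. Split $\Gamma$ into the graph induced on $K\cup\{v\}$ and the graph $\Gamma-K$. Each part has one new sector, and this contains both of the sectors of $\Gamma$ which separate the parts. So the two values of $d$ sum to at most $d(\Gamma)$, and induction applies.

Otherwise the outer boundary of $\Gamma$ is a cycle, say of length $z$, and $\Gamma$ has at most $3n-3-z$ edges. This suffices if $z\geq p_6(n)$. So let $z<p_6(n)$, whence $z<n$. Consider the sectors which lie inside the cycle and have their vertex on it. Their number $\sum(\deg v-1)$ is at least the number of edges meeting the cycle, and their sum is $(z-2)\pi$. Hence at most $3z-6+d_0$ edges meet the cycle, where $d_0$ is the contribution of its vertices to $d(\Gamma)$. Delete these vertices and apply induction. From $z<p_6(n)$ we get $12(n-z)-3\geq(\sqrt{12n-3}-6)^2$, so $g(n-z)+3z-6\leq g(n)$. This proves the claim.

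Let $F$ be the number of flat triangles, and let $\Gamma$ be the triangulation of $H$ with their $F$ bases deleted. No sector of $\Gamma$ consists only of acute angles of flat triangles: $j$ such angles would require $j$ deleted bases among the $j-1$ edges inside the sector. So every sector smaller than $\frac\pi3$ contains an angle of a small or wide triangle. The claim now gives
\begin{equation}\label{count}
\lceil p_6(n)\rceil\leq N+F+\frac3\pi\sum_{\text{small or wide}}\eps(\Delta).
\end{equation}

Sum the identity $2=(c-2)-(a-2)-(b-2)+(a+b-c)$ over the flat triangles. The base of a flat triangle lies on $\partial H$, or is a shorter side of another flat triangle, or is a side of a wide triangle. If $\mathcal E$ is the set of bases of the last kind, we obtain
\begin{equation}\label{flats}
N+F\leq\frac L2+\sum_{\text{flat}}\frac{a+b-c}2+\sum_{e\in\mathcal E}\frac{|e|-2}2 .
\end{equation}

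Insert \eqref{flats} into \eqref{count}, and charge each $e\in\mathcal E$ to its wide triangle. There $e$ is opposite an angle less than $\frac\pi3$, and $|e|>2\sqrt3$. So $e$ is not the base of that triangle, whose circumradius exceeds $2$. By Proposition \ref{weights}(d), the total charge of such a triangle is at most
\[1+\frac{a+b-4}2\leq\frac{ab}4\leq2W .\]
Every other triangle is charged at most $3W$, by parts (b)--(d). Now use \eqref{sum}.
\end{proof}

\noindent\emph{Remarks}: The induction is Harborth's \cite{harborth}, with an error term added; see \cite{DD} for a different relaxation of it. Wegner's inequality corresponds to the constant $1/(2w)=3.73\ldots$ in place of $3$, and we shall need this margin.

\begin{proposition}\label{round}
Suppose $D<0.43$. Then there is a Groemer polygon $G$ of some type $(n,p)$, with exterior angles $\phi_1,\dots,\phi_j$, such that
\begin{equation}\label{rounded}
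\|P\|\geq\sqrt{12}\,(n-1)+2wp+(\sqrt3-1)D+T .
\end{equation}
Moreover, the exterior angles of $P$ split into $j$ non-empty groups of consecutive angles, with sums $\phi_i+x_i$, where $\sum|x_i|\leq5D$. In particular $j\leq k$. If $D=0$, the disks form a Groemer packing and we may take $G=H=Q$.
\end{proposition}

Here a segment has $j=2$ and $\phi_1=\phi_2=\pi$.

\begin{proof}
We first show that no triangle is wide. Two wide triangles would give $D>0.434$. Suppose there is exactly one, with base $e$. Then $e$ lies on $\partial H$ or, by Theorem \ref{del}, is a shorter side of a flat triangle. Let $\phi'\in[0,\frac\pi3)$ be the second angle in the definition of $V(e)$. Proposition \ref{weights} gives
\[D\geq0.217+0.49\phi'+0.71(\cos\phi'-\tfrac12).\]
The right side is concave in $\phi'$ and exceeds $0.57$ at both endpoints, a contradiction. Parts (a)--(c) of that proposition now yield
\[\Theta:=\sum_{\Delta\subset H}\eps(\Delta)+\sum_{e\subset\partial H}\omega(e)\leq\frac D{0.49}<\frac\pi3 .\]
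So the rounded angles sum to exactly $2\pi$ at each interior vertex of $H$, and to at most $\pi$ at each boundary vertex.

Assign new lengths to the edges, in increasing order of their true lengths. The base of a flat triangle gets the sum of the new lengths of its other two sides. Every other edge gets length $2$. Each small triangle becomes equilateral, each flat one becomes degenerate, and the new angles are the rounded ones.

Lay the new triangles out in the plane one after another across common edges, preserving orientation. The result is consistent, because it closes up around each interior vertex and $H$ is simply connected. All vertices land in one triangular lattice, and all edges are parallel to its shortest vectors. The image of $\partial H$ turns by an angle in $[0,\pi]$ at each vertex. Its total turning is $2\pi$, because rounding preserves the angle sum of each triangle and of each interior vertex. So it bounds a Groemer polygon $G$.

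Signed areas add, so $\|G\|=\sqrt3\,(2n-2-N-F)$. Every interior base of a flat triangle is a shorter side of another flat triangle. Starting from the $N$ edges of $\partial H$, we may therefore replace bases by pairs of shorter sides $F$ times, ending with $N+F$ edges of new length $2$. Thus $G$ has perimeter $2p$ with $p=N+F$. By Pick's formula, $G$ contains $\|G\|/\sqrt{12}+p/2+1=n$ lattice points. As $\mathcal E$ is empty, \eqref{flats} and Proposition \ref{weights} give $p\leq L/2+D$. With \eqref{area} this proves \eqref{rounded}.

For the $i$th side of $G$ choose an edge $e_i$ of $\partial H$ which is mapped into it, and a normal $\nu_i$ of $P$ nearest to the normal of $e_i$. Measure directions by real angles which increase by $2\pi$ around $\partial H$, and write $\nu_{i+1}-\nu_i=\phi_i+x_i$. Up to signs, $x_i$ is made up of $\omega(e_i)$, $\omega(e_{i+1})$ and the sum of the rounding errors at the boundary vertices between $e_i$ and $e_{i+1}$. Hence $|x_i|\leq\Theta<\frac\pi3\leq\phi_i$ and $\sum|x_i|\leq2\Theta\leq5D$. So the $\nu_i$ are distinct and in cyclic order, and they define the required groups.

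If $D=0$, all weights vanish. Then there are no outer or flat triangles, and all triangles are equilateral of side $2$.
\end{proof}

\noindent\emph{Remarks}: Replacing Delaunay triangles by equilateral ones and comparing signed areas is also a step in \cite{WYZ}.

\medskip
We can now prove the first lower bound.

\begin{theorem}\label{explicit}
Let $k\in\{3,4,5\}$, and let $P$ be a convex $k$-gon containing $n$ non-overlapping unit disks.
\begin{itemize}
\item[(a)] For all $n$, $\|P\|\geq\sqrt{12}\,(n-1)+(2-\sqrt3)\,p_k(n)+k\tan\frac\pi k$.
\item[(b)] For $n\geq600$, $\|P\|\geq\sqrt{12}\,(n-1)+(2-\sqrt3)\,p_k(n)+\frac{12-k}{\sqrt3}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $p_k=p_k(n)$ and $\delta=\tau_k-T$. By \eqref{area},
\begin{equation}\label{E}
E:=\|P\|-B_k(n,p_k)=w(L-2p_k)+D-\delta .
\end{equation}
It suffices to prove $E+\delta\geq0$ for (a), and $E\geq0$ for (b). If $\delta\leq0$, which is always so for $k=3$, both follow from \eqref{iso}. So let $k\in\{4,5\}$ and $\delta>0$. Note that $\delta\leq\tau_k-k\tan\frac\pi k<0.619$. If $L>2p_k+2q_k$, then $E>14w-\delta>1$. We may therefore assume that
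\[L\leq M:=L/2+p_k+q_k .\]
By \eqref{inner} and \eqref{quad}, $2M(L-2p_k)\geq L(r)^2+4\int_0^r(T(t)-\tau_k)L(t)\,dt$. With \eqref{flow2} this gives
\[E+\delta\geq\frac{wL(r)^2}{2M}+2w\int_0^rI(t)\,dt,\qquad I(t)=\bigl(T(t)-\tau_k\bigr)\frac{L(t)}M+\bigl(\tau_{k(t)}-T(t)\bigr)_+ .\]

Choose $t_1\in[0,r]$ so that $k(t)=k$ for $t<t_1$ and $k(t)<k$ for $t>t_1$. Write $L(t_1)=\lambda L$. For $t<t_1$ we have $T(t)=T$ and $L(t)=L-2Tt$. Thus $t_1=(1-\lambda)L/(2T)$, and
\[\int_0^{t_1}I(t)\,dt\geq\int_0^{t_1}\delta\Bigl(1-\frac{L(t)}L\Bigr)dt=\frac{\delta(1-\lambda)^2L}{4T}.\]
For $t>t_1$, since $L(t)\leq M$ and $\tau_k\leq\frac89\tau_{k-1}$,
\[I(t)\geq\frac{L(t)}M\bigl(\max\{T(t),\tau_{k-1}\}-\tau_k\bigr)\geq\frac{L(t)T(t)}{9M}.\]
By \eqref{inner}, the integral of $I$ over $[t_1,r]$ is at least $(\lambda^2L^2-L(r)^2)/(36M)$. Altogether,
\[E+\delta\geq wL\Bigl(\frac{\lambda^2L}{18M}+\frac{\delta(1-\lambda)^2}{2T}\Bigr)\geq0 .\]
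This proves (a).

Let $n\geq600$. Since $T\geq k\tan\frac\pi k>\tau_6$, \eqref{iso} gives $L\geq2p_6(n)>163$. Also $2p_k+2q_k\leq8\sqrt n+8\leq\frac83p_6(n)\leq\frac43L$, so $18M\leq21L$. Finally $21\delta+2T=19\delta+2\tau_k<21$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
E+\delta\geq wL\Bigl(\frac{\lambda^2}{21}+\frac{\delta(1-\lambda)^2}{2T}\Bigr)\geq\frac{wL\delta}{21\delta+2T}\geq\frac{wL\delta}{21}.
\end{equation}
As $163w>21$, we conclude that $E>0$.
\end{proof}

\noindent\emph{Remarks}: By \eqref{gap}, part (a) is strictly stronger than Theorem \ref{old} for all $n\geq30$. Part (b) needs some restriction on $n$, since four disks fit in a square of area $16<B_4(4,4)$.

\medskip
Our main result includes the integer rounding and covers every $k$.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ with the following property. Let $k\geq3$, and let $n\geq n_0$ if $k\in\{4,5\}$ and $n\geq30$ otherwise. If a convex $k$-gon $P$ contains $n$ non-overlapping unit disks, then
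\[\|P\|\geq\sqrt{12}\,(n-1)+(2-\sqrt3)\lceil p_k(n)\rceil+\tau_k .\]
Equality holds if and only if the disks form a Groemer packing and $P$ is a standard $k$-gon of type $(n,\lceil p_k(n)\rceil)$ around them.
\end{theorem}

\begin{proof}
Standard polygons of this type give equality. We assume that $\|P\|\leq B_k(n,\lceil p_k(n)\rceil)$ and show that $P$ is one of them.

\medskip\noindent\emph{Case 1: $k\geq6$.} We have $\tau_k-T\leq\tau_k-k\tan\frac\pi k<0.074$. Indeed, for $k=6,\dots,11$ the middle term equals $0$, $0.052$, $0.067$, $0.064$, $0.049$, $0.027$ to within $0.001$, and for $k\geq12$ it is less than $\tau_{12}-\pi<0.074$. By \eqref{area} and Proposition \ref{stable}, $(1-6w)D\leq\tau_k-T$. Hence $D<0.38$, and Proposition \ref{round} applies.

If $j\leq5$, then $p\geq\lceil p_6(n)\rceil+1$ by \eqref{gap} and \eqref{groemer}. This contradicts \eqref{rounded}, since $2w>0.074$. So $j=6$ and every $\phi_i$ equals $\frac\pi3$. Let the $i$th group consist of $m_i$ angles. By convexity of the tangent and $\sum x_i=0$,
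\[T\geq\sum_{i=1}^6m_i\tan\frac{\pi/3+x_i}{2m_i}\geq\sum_{i=1}^6m_i\tan\frac\pi{6m_i}+\frac12\sum_{i=1}^6x_i\tan^2\frac\pi{6m_i}.\]
The function $x\tan\frac\pi{6x}$ is strictly convex for $x\geq1$. So the first sum on the right is at least $\tau_k$, with equality only if the $m_i$ differ by at most one. The negative $x_i$ sum to at least $-\frac52D$, and $\tan^2\frac\pi{6m_i}\leq\frac13$. Hence $T\geq\tau_k-\frac5{12}D$, and \eqref{rounded} gives
\[\|P\|\geq B_k(n,p)+0.3\,D .\]
As $p\geq\lceil p_6(n)\rceil$, it follows that $p=\lceil p_6(n)\rceil$, $D=0$ and $T=\tau_k$. Then $Q=G$, the angles within each group are equal, and the $m_i$ differ by at most one. So $P$ is standard.

\medskip\noindent\emph{Case 2: $k\leq5$ and $T\geq\tau_k$.} In the notation of \eqref{E} we have $E<2w$, and $D\leq E$ by \eqref{iso}. So Proposition \ref{round} applies. Since $j\leq k$, \eqref{groemer} gives $p\geq\lceil p_k(n)\rceil$. Now \eqref{rounded} forces $p=\lceil p_k(n)\rceil$ and $D=0$, so $Q=G$. We have $j=k$: for $k=3$ because the centres are not collinear, and for $k=4,5$ because $p_{k-1}(n)>p_k(n)+1$ for large $n$. So $P$ is standard.

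\medskip\noindent\emph{Case 3: $k\in\{4,5\}$ and $\delta=\tau_k-T>0$.} We show that this is impossible for large $n$. We keep the notation of the previous proof. All estimates are uniform in $P$ and the packing as $n\to\infty$, and $L\geq2p_6(n)\to\infty$.

Since $E<2w<1$, we have $L\leq M$ and \eqref{key} holds. It gives $\delta=O(1/L)$ and $\lambda=o(1)$, so $t_1=(1+o(1))L/(2T)$. By \eqref{quad} and Lhuilier's inequality, $2p_k-L\leq2\delta A/M\leq\delta L/(2T)$. So \eqref{E} yields
\begin{equation}\label{boot}
D<2w+\delta+\frac{w\delta L}{2T}=2w+(w+o(1))\,\delta t_1 .
\end{equation}
In particular $D=O(1)$. On $[0,t_1)$ the function $\mu$ has the constant value $\mu_0=\sum|\sin3\theta_i|\tan\frac{\theta_i}2$, and $\mu_0t_1\leq13.1D$ by \eqref{flow1}. Thus $\mu_0=o(1)$.

As $T$ is bounded, each $\theta_i$ is therefore within $o(1)$ of $0$, $\frac\pi3$ or $\frac{2\pi}3$. If $k'$ of them are near $\frac\pi3$ or $\frac{2\pi}3$, then $T=(12-k')/\sqrt3+o(1)$, so $k'=k$. Let $y$ be the sum of $\frac{2\pi}3-\theta_i$ over the angles near $\frac{2\pi}3$. It equals the sum of $\theta_i-\frac\pi3$ over the others. The convex function $\tan\frac\theta2$ has slopes $\frac23$ and $2$ at $\frac\pi3$ and $\frac{2\pi}3$, so $\delta\leq\frac43y$. On the other hand,
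\[\mu_0\geq(3+o(1))\Bigl(\sqrt3+\frac1{\sqrt3}\Bigr)y=(4\sqrt3+o(1))\,y .\]
Therefore
\[\delta t_1\leq\Bigl(\frac{13.1}{3\sqrt3}+o(1)\Bigr)D .\]
Since $13.1w/(3\sqrt3)<0.338$, \eqref{boot} gives $D<2w+0.34D$ for large $n$, whence $D<0.41$. So Proposition \ref{round} applies, and $p\geq\lceil p_k(n)\rceil$ as in Case 2. The last display also shows that $0<\delta<D/2$ for large $n$. Then \eqref{rounded} gives $\|P\|>B_k(n,\lceil p_k(n)\rceil)$, a contradiction.
\end{proof}

These bounds are attained infinitely often for every $k$.

\begin{theorem}\label{tight}
We have $A_k(n)=\sqrt{12}\,(n-1)+(2-\sqrt3)\lceil p_k(n)\rceil+\tau_k$ in each of the following cases:
\begin{itemize}
\item[(a)] $k=3$ and $n=m(m+1)/2$;
\item[(b)] $k=4$, and either $n=m^2$ with $m\geq25$, or $n=ab\geq n_0$ with positive integers $a,b$ satisfying $(\sqrt a-\sqrt b)^2<\frac12$;
\item[(c)] $k=5$ and $n=1+7m(m+1)/2$ with $m\geq13$;
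\item[(d)] $k\geq6$ and $n\geq30$ is not exceptional.
\end{itemize}
Moreover, the asymptotic formulas \eqref{asym} hold.
\end{theorem}

\begin{proof}
In view of Theorems \ref{explicit} and \ref{main}, it is enough in each case to exhibit a Groemer polygon of type $(n,\lceil p_k(n)\rceil)$ with $\min\{k,6\}$ sides. In the cases which rely on Theorem \ref{explicit}, $p_k(n)$ is an integer.

For (a), the triangle with $m$ lattice points on each side has $p=3(m-1)=p_3(n)$. Since $\tau_3=3\tan\frac\pi3$, Theorem \ref{explicit}(a) applies for all $m$.

For (b), the parallelogram with $a\times b$ lattice points has $p=2a+2b-4=p_4(ab)+2(\sqrt a-\sqrt b)^2$.

For (c), remove from this parallelogram the first $c$ rows at an acute corner, where $1\leq c\leq\min\{a,b\}-2$. The result is a pentagon of type $\bigl(ab-\frac{c(c+1)}2,\ 2a+2b-4-c\bigr)$. For $a=b=2m+1$ and $c=m$ its type is $(n_m,7m)$, where $n_m=1+7m(m+1)/2$, and $7m=p_5(n_m)$.

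For (d), a polygon of the required type exists by definition. It has six sides by \eqref{gap} and \eqref{groemer}.

The lower bounds in \eqref{asym} follow from Theorem \ref{explicit}. For the upper bounds we use standard polygons with slightly more than $n$ disks. If $k=4$, take $m=\lceil\sqrt n\rceil$, $x=\lfloor\sqrt{m^2-n}\rfloor$, $a=m+x$ and $b=m-x$. Then $0\leq ab-n\leq2x=O(n^{1/4})$ and $p=4m-4\leq p_4(n)+4$.

If $k=5$, take the least $m$ with $n_m\geq n$. Then $n_m-n=O(\sqrt n)$ and $7m\leq p_5(n)+7$. The pentagon with
\[a=2m+1+y+x,\qquad b=2m+1+y-x,\qquad c=m+4y\]
has type $(n_m-x^2-7y^2,\,7m)$. Choose first $x$ and then $y$ as large as possible subject to $x^2+7y^2\leq n_m-n$. Then $x=O(n^{1/4})$ and $y=O(n^{1/8})$. So the pentagon exists for large $n$, and its number of lattice points exceeds $n$ by $O(n^{1/8})$.
\end{proof}

\noindent\emph{Remarks}: Part (a) is Conjecture 1 of \cite{EN}. It uses only the inequalities of Oler and Lhuilier, and is included for completeness. For $n=m^2$ the quadrilateral in (b) is the rhombus with angle $\frac\pi3$ and side $2(m-1)+4/\sqrt3$. The case $6\mid k$ of (d) is due to \cite{EN}.

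\section{Final discussions}

We have not optimised the threshold $600$ or computed $n_0$. The rhombus loses to the square for four disks, and we expect this to be the last exception.

\begin{conjecture}
For every $m\geq3$, the rhombus with angle $\frac\pi3$ and side $2(m-1)+4/\sqrt3$ is a smallest convex quadrilateral containing $m^2$ unit disks.
\end{conjecture}

Our results do not give the exact value of $A_k(n)$ when there is no standard $k$-gon of type $(n,\lceil p_k(n)\rceil)$. For $k\geq6$ the remaining gap is bounded. Indeed, the criterion of \cite{BR} shows that exceptional numbers are congruent to $1$ modulo $3$, so Theorem \ref{tight}(d) applies to $n+1$. For $k=4,5$ we do not know the true order of the error terms in \eqref{asym}.

For $k=3$ even the term of order $\sqrt n$ is undetermined for general $n$, because consecutive triangular numbers are about $\sqrt{2n}$ apart. The lower limit of $(A_3(n)-\sqrt{12}\,n)/\sqrt n$ is $(2-\sqrt3)\sqrt{18}$. What is its upper limit?

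\end{document}
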